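\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cir}{\mathsf{circ}}

\title{Tensor rank bounds for componentwise stable QTT representations of the inverses of circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vysotsky and Rakhuba bounded the quantized tensor-train (QTT) ranks of the inverse of a band circulant of order $N=2^L$ by its number of diagonals, provided that its symbol has no roots on the unit circle. In this paper, we ask whether such a representation can also be componentwise stable, so that small relative errors in the cores cause small relative errors in every entry. For nonsingular circulant M-matrices it can, with the same rank bound and explicit nonnegative cores. In general it cannot. For all $\varepsilon,\gamma>0$ there is a fixed symmetric band stencil, within $\varepsilon$ of the identity and with an entrywise positive inverse, such that for all large $L$ every QTT representation of the inverse with componentwise condition number at most $N^\gamma$ has rank at least $N^{1/2-\varepsilon}$. The bandwidth depends only on $\varepsilon$ and $\gamma$, and the exponent $1/2$ is optimal. With a smaller exponent, a trade-off between rank and conditioning occurs already for an explicit integer circulant with five diagonals.
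\end{abstract}

\section{Introduction}

The tensor-train (TT) format~\cite{Os11} writes each entry of a tensor as a product of small matrices. Applied to the binary digits of the indices of a vector or a matrix, it is called the quantized TT (QTT) format~\cite{Os10,Kh11}, and it can make the storage logarithmic in the size. Vysotsky and Rakhuba~\cite{VR} showed that this happens for the inverse of the band circulant
\begin{equation}\label{eq:A}
A=\cir(a_0,\dots,a_{m-1},0,\dots,0,a_{-n},\dots,a_{-1})\in\mathbb{C}^{N\times N},\qquad N=2^L,
\end{equation}
specified here by its first column. If $m\ge2$ and the symbol $f(z)=\sum_k a_kz^k$ has no roots on the unit circle $U$, then the QTT ranks of $A^{-1}$ are at most $m+n$. For simple roots they also gave explicit cores, which remained accurate on very fine grids in their experiments. We ask how far low rank and stability can be guaranteed together when stability is required for every entry of $A^{-1}$.

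To make the question precise, write $i=\sum_{k=1}^L2^{L-k}i_k$ with $i_k\in\{0,1\}$, and likewise for $j$. A \emph{QTT representation} $\G$ of a nonzero matrix $B$ is a factorization
\begin{equation}\label{eq:qtt}
B_{i,j}=G_1(i_1,j_1)\,G_2(i_2,j_2)\cdots G_L(i_L,j_L),\qquad G_k(i_k,j_k)\in\mathbb{C}^{r_{k-1}\times r_k},\quad r_0=r_L=1.
\end{equation}
Its \emph{rank} is $r(\G)=\max_kr_k$, which need not be minimal. Its \emph{componentwise condition number} $\kappa(\G)$ is the least $K$ such that
\begin{equation}\label{eq:kappa}
\sum_{g}\Big|\,g\,\frac{\partial B_{i,j}}{\partial g}\Big|\le K\,|B_{i,j}|\qquad\text{for all }i,j,
\end{equation}
where $g$ runs over all entries of all cores, and $\kappa(\G)=\infty$ if there is no such $K$. This is the usual componentwise notion~\cite{Hi}: to first order, relative errors of size $\delta$ in the cores cause relative errors of size at most $\kappa(\G)\delta$ in $B$. Each core contributes at least $|B_{i,j}|$ to the sum, so $\kappa(\G)\ge L$. Equality holds whenever the expansion of~\eqref{eq:qtt} has no cancellation, for example when the cores are nonnegative.

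Our main result is Theorem~\ref{thm:main}. For any $\varepsilon,\gamma>0$, it provides a real symmetric stencil $(a_k)$, independent of $L$, such that $\|A-I\|_2\le\varepsilon$, all entries of $A^{-1}$ are positive, and for all large $L$
\begin{equation}\label{eq:main}
\kappa(\G)\le N^\gamma\quad\Longrightarrow\quad r(\G)\ge N^{1/2-\varepsilon}
\end{equation}
for every representation $\G$ of $A^{-1}$. The ordinary QTT ranks of these inverses are bounded, by~\cite{VR}. On the other hand, every nonzero circulant has a representation with $\kappa(\G)=L$ and $r(\G)\le\sqrt{2N}$. In the worst case, therefore, neither bandedness, nor good conditioning, nor positivity of the inverse improves the exponent available for an arbitrary circulant.

To prove~\eqref{eq:main}, we first construct band circulants whose inverses follow a prescribed quasiperiodic profile (Section~\ref{sec:circ}). We then find a profile for which cancellation cannot be avoided (Section~\ref{sec:rank}). In the positive direction, we show that the bound $m+n$ is compatible with $\kappa(\G)=L$ for all nonsingular M-matrices~\eqref{eq:A}, including those with multiple roots (Section~\ref{sec:explicit}). Finally, we consider examples (Section~\ref{sec:examples}). One of them is $\cir(9,-9,8,-3,1,0,\dots,0)$, for whose inverse $\kappa(\G)\,r(\G)\ge N^c$ for some $c>0$ and all large $L$.

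The stencil in~\eqref{eq:main} is obtained by a probabilistic argument, and its bandwidth is a very large function of $\varepsilon$ and $\gamma$. Our lower bounds concern componentwise stability and nonnegative cores. They do not contradict the normwise accuracy reported in~\cite{VR}.

\emph{Related work.} Explicit QTT representations of shift, Toeplitz and circulant matrices were developed in~\cite{KKT}. Normwise conditioning of tensor representations was studied in~\cite{BK}. Unbounded gaps between ordinary TT ranks and ranks of positivity-preserving representations were found in~\cite{DSPC,GSPEC}. For matrices of order $s$, there are examples of rank $3$ and nonnegative rank $\Omega(\sqrt s)$~\cite{FRT}, and of rank $s^{o(1)}$ and nonnegative rank $s^{1-o(1)}$~\cite{KSZ}. These matrices are designed anew for each size. In our setting, the unfoldings for all $L$ must come from one finite stencil, and the bound must survive a distortion of every entry by a factor $N^\gamma$.

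Our lower bounds use a quantitative form of the rectangle covering argument~\cite{Ya}. The proof of the key estimate, Proposition~\ref{prop:inc}, follows the strategy of Cohen, Pohoata and Zakharov~\cite{CPZ} for point--line incidences: uniformize, pass to a suitable anisotropic box, and combine an initial estimate with a Fourier bound. We work in high dimension and need an additional estimate below the lattice scale. Deducing regularity of a distribution of values from Fourier decay is familiar from distance sets~\cite{MS}, and a related idea appears in~\cite{HHL}. The positive result combines a matrix version of the cores of~\cite{VR} with the ladder decomposition of a random walk~\cite[Ch.~XII]{Fe}.

We are not aware of earlier lower bounds for stable or nonnegative QTT representations of inverses of band circulants.

\section{Circulant inverses with a prescribed profile}\label{sec:circ}

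Throughout, the constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ do not depend on $L$. We write $\T=\mathbb{R}/\Z$ and $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$, and $\|t\|_\T$ is the distance from $t$ to $\Z$.

Let $f$ have no roots on $U$, and let $1/f(z)=\sum_{j\in\Z}\beta_jz^j$ on $U$. Substituting the cyclic shift matrix for $z$ shows, as in~\cite{VR}, that $A^{-1}$ is the circulant with first column
\begin{equation}\label{eq:per}
b_j=\sum_{\ell\in\Z}\beta_{j+\ell N},\qquad 0\le j<N.
\end{equation}
Since $1/f$ has no numerator to adjust, the roots of $f$ determine both the exponentials in $\beta_j$ and their relative weights. We show that additional, faster decaying exponentials can be used to prescribe the weights of the leading ones.

Call a real sequence $(u_j)_{j\in\Z}$ a \emph{profile} if, for some constants $c,C_0>0$,
\begin{equation}\label{eq:profile}
u_j=\sum_{t=1}^sc_t\zeta_t^{\,j}\quad\text{with }c_t>0,\ \zeta_t\in U,\qquad\text{and}\qquad u_j\ge c\,(1+|j|)^{-C_0}.
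\end{equation}
For a profile, $u_{-j}=u_j$ and $0<u_j\le u_0$.

\begin{theorem}\label{thm:real}
Let $(u_j)$ be a profile and $0<\varepsilon<1$. There are $\rho\in(0,1)$, $c_0>0$ and a real Laurent polynomial $f$ with $a_0=1$, $a_{-k}=a_k$ and $\sum_{k\ne0}|a_k|\le\varepsilon$, such that
\begin{equation}\label{eq:beta}
c_0\rho^{|j|}u_j\le\beta_j\le2c_0\rho^{|j|}u_j,\qquad j\in\Z.
\end{equation}
\end{theorem}

\begin{proof}
For $\rho\in(0,1)$, consider the rational function
\[
F(z)=\sum_{j\in\Z}\rho^{|j|}u_jz^j=\sum_tc_t\Big(\frac1{1-\rho\zeta_tz}+\frac1{1-\rho\bar\zeta_t/z}-1\Big).
\]
We have $\operatorname{Re}(1-w)^{-1}\ge1/2$ for $|w|\le1$, $w\neq1$, with strict inequality for $|w|<1$. Hence $\operatorname{Re}F>0$ on the annulus $\rho\le|z|\le1/\rho$, except at the poles, which lie on its boundary. Since $F$ is real and $F(1/z)=F(z)$, we can write $F=P/D$ with coprime real polynomials $P,D$ in $z+1/z$. Then $P$ has no zeros in this closed annulus. By continuity, it has none in $\Omega=\{\lambda\rho\le|z|\le1/(\lambda\rho)\}$ for some $\lambda\in(0,1)$.

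Choose real polynomials $V,W$ in $z+1/z$ with $PV+DW=1$. Let $T$ be a symmetric partial sum of the Laurent series of $W/P$ on $\Omega$, and put
\[
E=W-PT,\qquad f=D(V+DT).
\]
Then $Pf=D(1-DE)$, so
\[
\frac1f-F=\frac{PE}{1-DE}.
\]
As the degree of $T$ grows, $E\to0$ uniformly on $\Omega$. So $f$ eventually has no roots on $U$, and the right-hand side is holomorphic on $\Omega$ and tends to zero uniformly. By the Cauchy estimates, $|\beta_j-\rho^{|j|}u_j|\le\delta(\lambda\rho)^{|j|}$ for all $j$, with $\delta$ as small as we wish. By~\eqref{eq:profile}, we can take $\delta\lambda^{|j|}\le u_j/3$ for all $j$. This gives~\eqref{eq:beta} with $c_0=2/3$.

It follows that $\sum_{j\ne0}\beta_j/\beta_0\le4\rho/(1-\rho)$. For small $\rho$, the Neumann series shows that the coefficients of $\beta_0f-1$ have $\ell_1$-norm $O(\rho)$, with an absolute constant. It remains to take $\rho$ small enough and divide $f$ by its constant coefficient.
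\end{proof}

\begin{corollary}\label{cor:real}
For the stencil of Theorem~\ref{thm:real}, all entries of $A^{-1}$ are positive. For large $N$,
\[
c_0\rho^ju_j\le b_j\le3c_0\rho^ju_j,\qquad 0\le j\le N/4.
\]
\end{corollary}

\begin{proof}
All terms in~\eqref{eq:per} are positive. For $j\le N/4$, those with $\ell\ne0$ sum to $O(\rho^{3N/4})$, whereas $\rho^ju_j\gtrsim\rho^{N/4}N^{-C_0}$.
\end{proof}

\section{QTT rank bounds for stable representations}\label{sec:rank}

In this section, we prove~\eqref{eq:main}. We begin by reducing it to a statement about nonnegative factorizations.

\begin{lemma}\label{lem:cut}
Let $b$ be the first column of a matrix with a representation $\G$. Put $R=r(\G)$ and $K=\kappa(\G)<\infty$, and let $M=2^\ell$, $0<\ell<L$. There are nonnegative functions $\varphi_\alpha,\psi_\alpha$ such that
\[
|b_{j'+Mj''}|\le\sum_{\alpha=1}^R\varphi_\alpha(j')\psi_\alpha(j'')\le K\,|b_{j'+Mj''}|,\qquad0\le j'<M,\quad 0\le j''<N/M.
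\]
If the cores are nonnegative, the first inequality is an equality.
\end{lemma}

\begin{proof}
Take the column index $0$ in~\eqref{eq:qtt} and put $k=L-\ell$. Let $\psi_\alpha(j'')$ and $\varphi_\alpha(j')$ be the absolute values of the components of $G_1\cdots G_k$ and of $G_{k+1}\cdots G_L$, padded with zeros if $r_k<R$. By the triangle inequality, $\sum_\alpha\varphi_\alpha\psi_\alpha$ is at least $|b_{j'+Mj''}|$ and at most the contribution of $G_{k+1}$ to the left-hand side of~\eqref{eq:kappa}.
\end{proof}

A bounded nonnegative rank-one term that is not small at $(x,y)$ and at $(x',y')$ cannot be extremely small at $(x,y')$. We will therefore arrange that many moderately small entries always determine a much smaller one in this way. This is the purpose of the next proposition.

For a real $d\times d$ matrix $\Gamma$ and integers $Q\ge2$, $w\ge1$, let $\Lambda_w(\tau)$ be the spectral norm of the matrix
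\[
\big[\ee(\tau\,x^\top\Gamma y)\big]_{x,y\in\{0,\dots,Q^w-1\}^d}.
\]

\begin{proposition}\label{prop:inc}
Let $1/\eta\ge20$ be an integer and $J=1000\eta^{-5}$. Let $d\ge d_0(\eta)$ and $Q\ge Q_0(\eta,d)$ be sufficiently large integers, $q=Q^J$ and $X=\{0,\dots,q-1\}^d$. Assume that $\|\Gamma\|_2,\|\Gamma^{-1}\|_2\le8$ and
\begin{equation}\label{eq:generic}
\int_{Q^{-w}}^{q^{10}}\Lambda_w(\tau)\,d\tau\le q^{11}Q^{wd/2},\qquad w=1,\dots,J.
\end{equation}
Let $c\in\mathbb{R}$ and $E\subset X\times X$ be such that $|E|\ge q^{(1+8\eta)d}$ and $|x^\top\Gamma y-c|\le3$ on $E$. Then there are $(x,y),(x',y')\in E$ with
\[
|x^\top\Gamma y'-c|\le q^{-3}.
\]
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

To place such a bilinear form inside a single sequence, we use a standard density criterion.

\begin{lemma}\label{lem:dense}
For $k>d$ there is $c(d,k)>0$ with the following property. Let $\theta\in\T^d$, $0<\omega<1/4$, and let $T$ be a positive integer with
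\begin{equation}\label{eq:dense}
\sum_{\nu\in\Z^d\setminus\{0\}}(1+\omega|\nu|)^{-k}\min\big(T,\|\nu^\top\theta\|_\T^{-1}\big)<c(d,k)\,T.
\end{equation}
Then the points $\theta,2\theta,\dots,T\theta$ are $\omega$-dense in $\T^d$ in the maximum norm.
\end{lemma}

\begin{proof}
Let $\chi\ge0$ be a smooth bump with integral $1$, rescaled to have support in $[-\omega,\omega]^d$. Then $|\widehat\chi(\nu)|\le C(d,k)(1+\omega|\nu|)^{-k}$. In the Fourier expansion of $\sum_{a=1}^T\chi(a\theta-t)$, the zero mode contributes $T$. Summing geometric progressions, we see that the other modes contribute at most $C(d,k)$ times the left-hand side of~\eqref{eq:dense}. So the sum is positive for every $t$ if $c(d,k)=1/C(d,k)$.
\end{proof}

\begin{proposition}\label{prop:seq}
For all $\varepsilon,\gamma>0$ there is a profile $(u_j)$ with the following property. Let $L$ be large enough and $M=2^{\lfloor L/2\rfloor-1}$. If nonnegative functions $\varphi_\alpha,\psi_\alpha$ satisfy
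\begin{equation}\label{eq:sandwich}
u_{j'+Mj''}\le\sum_{\alpha=1}^R\varphi_\alpha(j')\psi_\alpha(j'')\le N^\gamma u_{j'+Mj''},\qquad0\le j',j''<M,
\end{equation}
then $R\ge N^{1/2-\varepsilon}$.
\end{proposition}

\begin{proof}
Fix $\eta\le\varepsilon/5$, $J$ and $d\ge J+2$ as in Proposition~\ref{prop:inc}, and an integer $p\ge2(J+2)d(\gamma+1)$. For each large $L$ put
\[
Q=\big\lfloor M^{1/((J+2)d)}\big\rfloor,\qquad q=Q^J,\qquad h=\frac1{qQ},\qquad X=\{0,\dots,q-1\}^d.
\]
Then $Q$ grows exponentially with $L$, and
\begin{equation}\label{eq:sizes}
q^d\gtrsim N^{(1-\eta)/2},\qquad Q^p\gtrsim N^{\gamma+1},\qquad h\ge q^{-2}.
\end{equation}
The profile will depend on $\theta\in\T^d$, a symmetric matrix $S$ and $\theta_0\in\T$. We choose them in this order, independently of $L$.

\emph{Step 1: the choice of $\theta$.} Let $\omega=h/(2d)$ and $T=Qh^{-d}$. For uniformly random $\theta$ and $k=d+1$, the left-hand side of~\eqref{eq:dense} has expectation $O(h^{-d}\log T)$. The same holds for $M\theta$, which is also uniform. So~\eqref{eq:dense} fails for one of them with probability $O(Q^{-1}\log Q)$, which is summable over $L$. By the Borel--Cantelli lemma, we can fix $\theta$ such that it holds for both and for all large $L$.

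Let $t_*=(\frac12,\dots,\frac12)$ and let $e_i$ be the coordinate vectors. There are integers $k_0,\dots,k_d$ and $l_1,\dots,l_d$ in $[1,T]$ such that $k_0\theta$ is $\omega$-close to $t_*$, while $k_i\theta$ and $l_iM\theta$ are $\omega$-close to $he_i$ for $i\ge1$. For $x,y\in X$ put
\[
j'(x)=k_0+\sum_{i=1}^dk_ix_i,\qquad j''(y)=\sum_{i=1}^dl_iy_i,\qquad j(x,y)=j'(x)+Mj''(y).
\]
Both $j'(x)$ and $j''(y)$ are at most $dqT=dQ^{(J+1)d+J+1}<M$. Moreover,
\begin{equation}\label{eq:orbit}
j(x,y)\,\theta\equiv t_*+h(t_0+V_1x+V_2y)\pmod{\Z^d},
\end{equation}
where $|t_0|\le1$ and $\|V_1-I\|_2,\|V_2-I\|_2\le1/2$. If $j'(x)=j'(x')$, then $hV_1(x-x')$ is an integer vector of length $O(1/Q)$, so $x=x'$. The same holds for $j''$. Hence the $q^{2d}$ integers $j(x,y)\in[1,N]$ are distinct.

\emph{Step 2: the choice of $S$.} Let the entries of $S-I$ on and above the diagonal be independent and uniform in $[-\frac1{2d},\frac1{2d}]$. Then $\|S-I\|_2\le1/2$, so $\Gamma=V_1^\top SV_2$ satisfies $\|\Gamma\|_2,\|\Gamma^{-1}\|_2\le8$.

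Let us check~\eqref{eq:generic}. Put $W=Q^w$. Bounding the norm of the Gram matrix by its row sums gives
\[
\Lambda_w(\tau)^2\le\sum_{a\in\Z^d,\ |a|_\infty<W}\mathcal D(\tau\Gamma^\top a),\qquad \mathcal D(\xi)=\Big|\sum_{y\in\{0,\dots,W-1\}^d}\ee(\xi^\top y)\Big|.
\]
The function $\mathcal D$ is $\Z^d$-periodic, $\mathcal D(0)=W^d$, and its integral over a unit cube is $O(\log^dq)$.

For a fixed vector $v\ne0$, the vector $Sv$ has density $O(|v|^{-d})$. Indeed, let $|v_i|$ be maximal and condition on the entries of $S$ outside row and column $i$. Then $Sv$ is an affine function of that column, with Jacobian $v_i^d$. Hence, for $a\ne0$, the vector $\tau\Gamma^\top a$ has density $O((\tau|a|)^{-d})$, and it lies in a ball of radius $O(\tau|a|)$. Therefore
\[
\mathbb{E}\,\mathcal D(\tau\Gamma^\top a)\lesssim\big(1+(\tau|a|)^{-d}\big)\log^dq.
\]
Summing over $a$, we get $\mathbb{E}\Lambda_w(\tau)^2\lesssim W^d\log^{d+1}q$ for all $\tau\ge1/W$. By Markov's inequality, \eqref{eq:generic} fails with probability $O(q^{-1}\log^dq)$. So we can fix $S$ such that~\eqref{eq:generic} holds for all large $L$.

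\emph{Step 3: the profile.} Put $\ell=5J+2$. Substituting $-\sin2\pi t$ into a Taylor polynomial of $(2\pi)^{-1}\arcsin$ gives an odd real trigonometric polynomial $s$ of degree at most $\ell$ with $s(\frac12+t)=t+O(t^{\ell})$. Define
\[
\Psi(t)=\frac12\sum_{i,k=1}^dS_{ik}\,s(t_i)s(t_k)+\lambda\prod_{i=1}^d(1+\cos2\pi t_i)^{2\ell},\qquad t\in\T^d.
\]
The double sum is real and even, so its Fourier coefficients are real. They vanish outside $\{|\nu|_\infty\le2\ell\}$, and on this set the coefficients of the product are positive. Fix $\lambda$ so large that all Fourier coefficients of $\Psi$ are nonnegative. Since the product vanishes to high order at $t_*$, we have $\Psi(t_*+t)=\frac12t^\top St+O(|t|^\ell)$. By~\eqref{eq:orbit} and $h^{-2}Q^{-\ell}=q^{-3}$,
\begin{equation}\label{eq:bilinear}
h^{-2}\Psi\big(j(x,y)\theta\big)=x^\top\Gamma y+g_1(x)+g_2(y)+O(q^{-3}),
\end{equation}
where $g_1,g_2=O(q^2)$. Now put
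\[
v_j=\Psi(j\theta)+\cos2\pi j\theta_0,\qquad u_j=v_j^{2p}.
\]
Both sequences are even and are combinations of sequences $\zeta^j$, $\zeta\in U$, with positive coefficients. In particular $v_0>0$. For uniformly random $\theta_0$ and $j\ge1$, we have $\Prob(v_j=0)=0$ and $\Prob(|v_j|<j^{-3})=O(j^{-3/2})$. So $(u_j)$ is almost surely a profile.

\emph{Step 4: the choice of $\theta_0$.} Call $(x,y)\in X\times X$ \emph{marked} if $h^2\le v_{j(x,y)}\le2h^2$. For $j=j(x,y)$ we have $\Psi(j\theta)=O(Q^{-2})$. So there is an arc $I_j\subset\T$ of length $h^2/7$ such that the pair is marked whenever $j\theta_0\in I_j$. The number of these events that occur has expectation $q^{2d}h^2/7$.

The $\nu$-th Fourier coefficient of the indicator of an arc is at most $1/(\pi|\nu|)$ in modulus. By Parseval's identity, the events with indices $j$ and $k$ have covariance at most $\gcd(j,k)^2/(3jk)$. The variance of their number is thus at most
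\[
\sum_{j,k\le N}\frac{\gcd(j,k)^2}{jk}\le\sum_{a,b\ge1}\frac{N}{ab\max(a,b)}=O(N).
\]
By Chebyshev's inequality and~\eqref{eq:sizes}, the probability of having fewer than $q^{2d}h^2/14$ marked pairs is $O(Nq^{8-4d})=O(N^{-1/3})$. So we can fix $\theta_0$ such that $(u_j)$ is a profile and, for all large $L$, there are at least $q^{2d-4}/14$ marked pairs.

\emph{Step 5: the rank bound.} Assume~\eqref{eq:sandwich} with $R<N^{1/2-\varepsilon}$. By~\eqref{eq:sizes}, $R\le q^{(1-9\eta)d}$ for large $L$. Write $\varphi_\alpha(x)$ and $\psi_\alpha(y)$ for $\varphi_\alpha(j'(x))$ and $\psi_\alpha(j''(y))$. For each marked pair choose $\alpha$ with $\varphi_\alpha(x)\psi_\alpha(y)\ge h^{4p}/R$.

Classify the marked pairs by $\alpha$, by the values of $g_1(x)$ and $g_2(y)$ to within $q^{-3}$, and by the points $j'(x)\theta_0$ and $Mj''(y)\theta_0$ of $\T$ to within $q^{-7}\le h^2q^{-3}$. There are $O(Rq^{24})$ classes. As $\eta d\ge29$, one class $E$ satisfies
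\[
|E|\ge q^{2d-29}/R\ge q^{(1+8\eta)d}.
\]
By~\eqref{eq:bilinear}, there is a number $c$ such that
\[
h^{-2}v_{j(x,y')}=x^\top\Gamma y'-c+O(q^{-3})\qquad\text{for all }(x,y),(x',y')\in E.
\]
In particular, $|x^\top\Gamma y-c|\le3$ on $E$. Proposition~\ref{prop:inc} gives two elements of $E$ with $|v_{j(x,y')}|\lesssim h^2q^{-3}$. Using~\eqref{eq:sandwich} and $u_{j(x',y)}\le u_0$, we obtain
\[
\frac{h^{8p}}{R^2}\le\varphi_\alpha(x)\psi_\alpha(y')\cdot\varphi_\alpha(x')\psi_\alpha(y)\lesssim N^{2\gamma}\big(h^2q^{-3}\big)^{2p}.
\]
Thus $RN^\gamma\gtrsim(h^2q^3)^p\ge Q^p\gtrsim N^{\gamma+1}$, which contradicts $R<N^{1/2}$ for large $L$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $\varepsilon,\gamma>0$ there are an integer $n$ and real numbers $a_k=a_{-k}$, $|k|\le n$, with $a_0=1$ and $\sum_{k\ne0}|a_k|\le\varepsilon$, such that the circulants~\eqref{eq:A} with $m=n+1$ have entrywise positive inverses and the following holds for all sufficiently large $L$.
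\begin{enumerate}
\item Every QTT representation $\G$ of $A^{-1}$ with $\kappa(\G)\le N^\gamma$ has rank at least $N^{1/2-\varepsilon}$.
\item The same bound holds for every representation with nonnegative cores of any matrix $\widetilde B$ satisfying $A^{-1}\le\widetilde B\le N^\gamma A^{-1}$ entrywise.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Take the profile of Proposition~\ref{prop:seq} for $\varepsilon$ and $\gamma+1$, and the stencil of Theorem~\ref{thm:real}. Apply Lemma~\ref{lem:cut} with $M=2^{\lfloor L/2\rfloor-1}$. Divide $\varphi_\alpha(j')$ by $c_0\rho^{j'}$ and $\psi_\alpha(j'')$ by $\rho^{Mj''}$. Since $M^2\le N/4$, Corollary~\ref{cor:real} gives~\eqref{eq:sandwich} in both cases, with the factor $3N^\gamma\le N^{\gamma+1}$.
\end{proof}

The entries of these inverses decay exponentially away from the cyclic diagonal, but the decay is not the cause of the lower bound. If the stencil may depend on $L$, as it does in discretizations, the decay can be removed. For nonnegative cores this gives a normwise statement.

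\begin{corollary}\label{cor:norm}
For every $\varepsilon>0$ there are $n$ and $C$ with the following property. For each large $L$ there is a real circulant~\eqref{eq:A} with $m=n+1$ and an entrywise positive inverse, such that every representation with nonnegative cores of a matrix $\widetilde B$ with $\|\widetilde B-A^{-1}\|_2\le N^{-C}\|A^{-1}\|_2$ has rank at least $N^{1/2-\varepsilon}$.
\end{corollary}

\begin{proof}
Take the profile of Proposition~\ref{prop:seq} with $\gamma=1$ and the stencil of Theorem~\ref{thm:real}. Put $\lambda=N^{-(C_0+1)/N}$ and replace $a_k$ by $a_k(\lambda/\rho)^k$. For large $N$ we have $1\le\lambda/\rho<1/\rho$, so by~\eqref{eq:beta} the new reciprocal symbol has coefficients $\beta_j(\lambda/\rho)^j$. They are comparable to $\lambda^ju_j$ for $j\ge0$, and are $O(\rho^{|j|})$ for $j<0$.

By~\eqref{eq:per} and~\eqref{eq:profile}, $b_j$ is comparable to $\lambda^ju_j$ for $j\le N/4$, and $N^{-2C_0-1}\lesssim b_j\lesssim1$ for all $j$. Hence $\|A^{-1}\|_2=O(N)$. With $C=2C_0+3$, the assumption on $\widetilde B$ implies $A^{-1}/2\le\widetilde B\le2A^{-1}$ entrywise. We conclude as in Theorem~\ref{thm:main}, with $\lambda$ in place of $\rho$.
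\end{proof}

\section{Explicit stable QTT representations}\label{sec:explicit}

We first show that the exponent $1/2$ cannot be increased. In this section $t_k=i_k-j_k$ and $M_k=2^{L-k}$, so that $i-j=\sum_kM_kt_k$. As in~\cite{KKT,VR}, we keep track of the difference of the leading digits:
\[
\Delta_0=0,\qquad\Delta_k=(2\Delta_{k-1}+t_k)\bmod2^k,\qquad\text{so that}\quad\Delta_L=(i-j)\bmod N.
\]

\begin{proposition}\label{prop:upper}
Every nonzero circulant of order $N=2^L$ has a representation with $\kappa(\G)=L$ and $r(\G)\le\sqrt{2N}$. Its cores are nonnegative if the circulant is.
\end{proposition}

\begin{proof}
Let $b$ be the first column and $\ell=\lfloor L/2\rfloor$. For $k\le\ell$, let the $k$-th rank index range over $\Delta\in\{0,\dots,2^k-1\}$. For $k>\ell$, let it range over the integers $\delta$ with $|\delta|<M_k$. All ranks are at most $2^{L-\ell}\le\sqrt{2N}$. Define the entries of the cores by
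\begin{align*}
G_k[\Delta,\Delta']&=\mathbf 1\{\Delta'=(2\Delta+t_k)\bmod2^k\},&&k\le\ell,\\
G_{\ell+1}[\Delta,\delta]&=b_{(M_\ell\Delta+M_{\ell+1}t_{\ell+1}+\delta)\bmod N},\\
G_k[\delta,\delta']&=\mathbf 1\{\delta=M_kt_k+\delta'\},&&k>\ell+1.
\end{align*}
Only one term in the expansion of~\eqref{eq:qtt} can be nonzero, and it equals $b_{(i-j)\bmod N}$.
\end{proof}

Next we write the cores of~\cite[Corollary~4.1]{VR} with square matrices in place of the roots. Below, $e$ is the first coordinate vector of the appropriate size.

\begin{proposition}\label{prop:cores}
Let $B$ be a circulant whose first column satisfies
\begin{equation}\label{eq:CD}
b_j=e^\top C^jv+e^\top D^{N-j}w,\qquad1\le j<N,
\end{equation}
for square matrices $C,D$ and vectors $v,w$. Then
\[
B_{i,j}=\begin{bmatrix}1&0&0\end{bmatrix}G_1(t_1)\cdots G_L(t_L)\begin{bmatrix}b_0\\Cv\\Dw\end{bmatrix},
\]
where $G_k(0)=\operatorname{diag}(1,C^{M_k},D^{M_k})$ and
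\[
G_k(1)=\begin{bmatrix}0&e^\top&e^\top D^{N-2M_k}\\0&C^{2M_k}&0\\0&0&I\end{bmatrix},\qquad
G_k(-1)=\begin{bmatrix}0&e^\top C^{N-2M_k}&e^\top\\0&I&0\\0&0&D^{2M_k}\end{bmatrix}.
\]
\end{proposition}

\begin{proof}
We claim that the row vector obtained after $k$ factors is $[\,1\ \ 0\ \ 0\,]$ if $\Delta_k=0$, and is
\[
\begin{bmatrix}0&e^\top C^{(\Delta_k-1)M_k}&e^\top D^{(2^k-1-\Delta_k)M_k}\end{bmatrix}
\]
otherwise. If $\Delta_{k-1}=0$, the induction step is read off from the first row of $G_k(t_k)$. If $\Delta_{k-1}\ne0$, then $\Delta_k=2\Delta_{k-1}+t_k\in[1,2^k-1]$. The two exponents then increase by $(1+t_k)M_k$ and $(1-t_k)M_k$, in agreement with the diagonal blocks. For $k=L$, multiplication by the last vector gives $b_{\Delta_L}$.
\end{proof}

\begin{theorem}\label{thm:M}
Let~\eqref{eq:A} be a nonsingular M-matrix, that is, $a_k\le0$ for $k\ne0$ and $\sum_ka_k>0$. Then $A^{-1}$ has a QTT representation with nonnegative cores, $r(\G)\le m+n$ and $\kappa(\G)=L$.
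\end{theorem}

\begin{proof}
Consider the random walk on $\Z$ that starts at $0$, makes the step $k\ne0$ with probability $-a_k/a_0$, and is otherwise killed. The killing probability is positive. By the Neumann series, $a_0\beta_j$ is the expected number of visits to $j$, so $\beta_j\ge0$.

Let $p_k$ be the probability that the walk enters the positive half-line and does so first at $k$, $1\le k\le m-1$. Define $p'_k$, $1\le k\le n$, in the same way for the negative half-line and the point $-k$. Then $\sum_kp_k<1$ and $\sum_kp'_k<1$. Conditioning on the first entry gives
\[
\beta_j=\sum_{k=1}^{m-1}p_k\beta_{j-k},\qquad\beta_{-j}=\sum_{k=1}^np'_k\beta_{-j+k},\qquad j\ge1.
\]
Let $C$ and $D$ be the companion matrices with first rows $(p_k)$ and $(p'_k)$ and with ones on the subdiagonal; a block of size zero is omitted. They are nonnegative and have spectral radii less than $1$. Summing the two geometric series in~\eqref{eq:per}, we get~\eqref{eq:CD} with
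\[
v=(I-C^N)^{-1}(\beta_0,\beta_{-1},\dots,\beta_{2-m})^\top\ge0,\qquad w=(I-D^N)^{-1}(\beta_0,\beta_1,\dots,\beta_{n-1})^\top\ge0.
\]
The factors in Proposition~\ref{prop:cores} are then nonnegative and have order $1+(m-1)+n$. The two boundary vectors are absorbed into the first and last cores.
\end{proof}

\section{Circulants with few diagonals}\label{sec:examples}

\subsection{Stiffness and mass matrices}

The shifted stiffness matrix $\cir(2+\mathfrak s,-1,0,\dots,0,-1)$, $\mathfrak s>0$, and the convection--reaction--diffusion matrix $\cir(2-h+h^2,-1,0,\dots,0,-1+h)$, $0<h<1$, both considered in~\cite{VR}, are M-matrices. The mass matrix $\cir(4,1,0,\dots,0,1)$ becomes one after conjugation by $\operatorname{diag}((-1)^i)$. This conjugation multiplies the last core by $(-1)^{i_L-j_L}$ and does not change $\kappa(\G)$. By Theorem~\ref{thm:M}, all three inverses have representations with $r(\G)\le3$ and $\kappa(\G)=L$, uniformly in $\mathfrak s$ and $h$.

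\subsection{An integer circulant with five diagonals}

If the inverse may change sign and the exponent need not be optimal, then a small explicit stencil suffices.

\begin{proposition}\label{prop:five}
Let $A=\cir(9,-9,8,-3,1,0,\dots,0)$. There is $c>0$ such that, for all large $L$, every QTT representation of $A^{-1}$ satisfies $\kappa(\G)\,r(\G)\ge N^c$.
\end{proposition}

\begin{proof}
Here $f(z)=(3-z+z^2)(3-2z+z^2)$, and all four roots have modulus $\sqrt3$. Define $\theta\in(0,\frac12)^2$ by $\cos2\pi\theta_k=k/(2\sqrt3)$, $k=1,2$. Expanding $z/f(z)=(3-2z+z^2)^{-1}-(3-z+z^2)^{-1}$ and using~\eqref{eq:per}, we get, with a constant $c_0>0$,
\[
b_j=c_03^{-j/2}\big(F((j+2)\theta)+O(3^{-N/2})\big),\qquad F(t)=\sin2\pi t_2-\sqrt{8/11}\,\sin2\pi t_1.
\]

The numbers $\ee(2\theta_1)=(-5+\sqrt{-11})/6$ and $\ee(2\theta_2)=(-1+2\sqrt{-2})/3$ lie in different imaginary quadratic fields and are not roots of unity. Hence $\nu^\top\theta\notin\Z$ for $\nu\in\Z^2\setminus\{0\}$. By the Baker--Feldman theorem~\cite[Theorem~3.1]{Ba}, a nonzero integer linear form in fixed logarithms of algebraic numbers, with coefficients bounded by $H\ge2$, has modulus at least $H^{-O(1)}$. So $\|\nu^\top\theta\|_\T\gtrsim|\nu|^{-C}$ for some $C>0$.

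Put $M=2^{\lfloor L/(C+2)\rfloor}$ and $\omega=M^{-1/(C+3)}$. With $k=C+3$, the sum in~\eqref{eq:dense} is $O(\omega^{-C-2})=o(M)$ for $\theta$, and $O(M^C\omega^{-C-2})=o(N/M)$ for $M\theta$. So the sets $\{(j'+2)\theta:0\le j'<M\}$ and $\{Mj''\theta:0\le j''<N/M\}$ are $\omega$-dense in $\T^2$. Let $R=r(\G)$ and $K=\kappa(\G)<\infty$. Rounding $x,y\in\T^2$ to these sets and using Lemma~\ref{lem:cut}, we obtain nonnegative step functions with
\begin{equation}\label{eq:five}
|F(x+y)|-O(\omega)\le\sum_{\alpha=1}^R\varphi_\alpha(x)\psi_\alpha(y)\le K\big(|F(x+y)|+O(\omega)\big).
\end{equation}

For small $s$ and $t_1$ near $1/4$, the level set $F=s$ contains the curve $2\pi t_2=\arcsin(s+\sqrt{8/11}\sin2\pi t_1)$, whose curvature is nonzero. Take a smooth bump $\chi\ge0$ with small support, centered at the point of this curve with $s=0$ and $t_1=1/4$. Decompose $\chi(t)\,dt=\int\sigma_s\,ds$ into measures on the level curves. By the van der Corput lemma~\cite[Ch.~VIII]{St}, $|\widehat\sigma_s(\nu)|\lesssim(1+|\nu|)^{-1/2}$ uniformly in small $s$. Also $|\widehat\sigma_s(\nu)-\widehat\sigma_0(\nu)|\lesssim|s|(1+|\nu|)$. Together these give $|\widehat\sigma_s-\widehat\sigma_0|\lesssim|s|^{1/3}$. By Parseval's identity, for all measurable $X,Y\subset\T^2$,
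\begin{equation}\label{eq:holder}
\Big|\int(\mathbf 1_X*\mathbf 1_Y)\,d(\sigma_s-\sigma_0)\Big|\lesssim|s|^{1/3}.
\end{equation}

Let $\delta=C_1KR\sqrt\omega$ with a large constant $C_1$. We may assume that $\delta$ is below a small constant, as otherwise $KR\gtrsim\omega^{-1/2}$. By~\eqref{eq:five}, the set $\{(x,y):\delta\le F(x+y)\le2\delta\}$ is covered by its subsets $E_\alpha$ on which $\varphi_\alpha(x)\psi_\alpha(y)\ge\delta/(2R)$. For $(x,y),(x',y')\in E_\alpha$,
\[
\frac{\delta^2}{4R^2}\le\varphi_\alpha(x)\psi_\alpha(y')\cdot\varphi_\alpha(x')\psi_\alpha(y)\le3K^2\big(|F(x+y')|+O(\omega)\big),
\]
so $F(x+y')\ne0$ if $C_1$ is large enough. If $X,Y$ are the two projections of $E_\alpha$, then $\mathbf 1_X*\mathbf 1_Y$ therefore vanishes on the support of $\sigma_0$. Integrating~\eqref{eq:holder} over $s\in[\delta,2\delta]$ gives $\iint_{E_\alpha}\chi(x+y)\,dx\,dy\lesssim\delta^{4/3}$. The sum of these integrals over $\alpha$ is $\gtrsim\delta$. Thus $R^3\delta\gtrsim1$, and $(KR)^4\ge KR^4\gtrsim\omega^{-1/2}$. The last quantity grows as a positive power of $N$.
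\end{proof}

This circulant has simple roots off $U$, so the explicit representation of~\cite{VR} applies to its inverse and has rank at most $5$. By Proposition~\ref{prop:five}, its componentwise condition number grows exponentially with $L$. The same is true of every other representation whose rank is polynomial in $L$.

\appendix

\section{Proofs of Section~\ref{sec:rank}}\label{app}

We use the double large sieve inequality in the following form.

\begin{lemma}[{\cite[Lemma~2.4]{BI}}]\label{lem:sieve}
Let $\xi,\zeta$ be independent random vectors in $\mathbb{R}^d$ with finitely many values, $|\xi|_\infty\le a$ and $|\zeta|_\infty\le b$. Let $\tilde\xi,\tilde\zeta$ be independent copies of them. Then
\[
|\mathbb{E}\,\ee(\xi^\top\zeta)|^2\le C_d(1+ab)^d\;\Prob\big(|\xi-\tilde\xi|_\infty\le1/b\big)\;\Prob\big(|\zeta-\tilde\zeta|_\infty\le1/a\big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:inc}]
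Implied constants depend only on $\eta$ and $d$. Assume that the conclusion fails. This assumption is inherited by subsets of $E$. We will find a box in which the values $x^\top\Gamma y'$ have a very smooth distribution, with too much mass near $c$ to vanish around $c$.

\emph{Step 1: uniformization.} For $x\in X$, let $x_{[s]}$ be obtained by keeping the $s$ leading digits of each coordinate, out of $J$ digits in base $Q$, and setting the others to zero. For $s\ge J$, put $x_{[s]}=x$. Each number $x_{[s]}^\top\Gamma y_{[t]}$ is $O(q^2)$. Losing a factor of at most $q^{6(J+1)^2}$ in $|E|$, we may assume that
\begin{equation}\label{eq:frozen}
x_{[s]}^\top\Gamma y_{[t]}\ \text{ varies by at most }q^{-3}/8\text{ on }E,\qquad0\le s,t\le J.
\end{equation}

An \emph{$(s,t)$-cell} is the set of all pairs in $X\times X$ with given $x_{[s]}$ and $y_{[t]}$. To each element of $E$ assign the table of numbers $\lfloor\log_Q|E\cap\mathcal C_{s,t}|\rfloor$, $0\le s,t\le J$, where $\mathcal C_{s,t}$ is its $(s,t)$-cell. There are $O(1)$ possible tables. Let $H$ be the most frequent one and $E'$ the set of its elements, so that $|E'|\gtrsim|E|$. At most $|E|Q^{-H(s,t)}$ cells of type $(s,t)$ meet $E'$. Repeatedly delete from $E'$ the contents of any $(s,t)$-cell that retains fewer than $Q^{H(s,t)-1}$ elements. This deletes at most $(J+1)^2|E|/Q<|E'|$ elements.

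Denote the remaining set again by $E$, and call a cell \emph{occupied} if it meets $E$. Put $H(s,t)=H(s,J)$ for $t>J$. Every occupied $(s,t)$-cell $\mathcal C$ satisfies
\begin{equation}\label{eq:unif}
Q^{H(s,t)-1}\le|E\cap\mathcal C|\le Q^{H(s,t)+1}.
\end{equation}
We have $H\ge0$, $H(J,J)=0$ and, for large $d$,
\[
(1+7\eta)Jd+2\le H(0,0)\le2Jd.
\]
For $s'\ge s$ and $t'\ge t$, counting subcells in~\eqref{eq:unif} gives
\begin{equation}\label{eq:lip}
H(s,t)-H(s',t')\le(s'-s+t'-t)d+2.
\end{equation}

Put $I(s,t;s',t')=H(s,t)-H(s',t)-H(s,t')+H(s',t')$. Let $(x,y)$ and $(x',y')$ be independent and uniform in $E\cap\mathcal C$, where $\mathcal C$ is an occupied $(s,t)$-cell. By~\eqref{eq:unif}, $\mathcal C$ contains at least $Q^{H(s,t)-H(s',t')-2}$ occupied $(s',t')$-cells. The crossed pair $(x,y')$ falls into each of them with probability at least $Q^{H(s',t)+H(s,t')-2H(s,t)-4}$. Hence
\begin{equation}\label{eq:cross}
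\Prob\big((x,y')\text{ lies in an occupied }(s',t')\text{-cell}\big)\ge Q^{-I(s,t;s',t')-6}.
\end{equation}
In particular, $I\ge-6$.

\emph{Step 2: the choice of scales.} Call $(s,t)$ \emph{good} if $0\le s<(1-\eta)J$, $0\le t-s<\eta J/2$ and
\begin{equation}\label{eq:good}
H(s+k,t+k)\le H(s,t)-(1+2\eta)dk,\qquad0\le k\le J-s.
\end{equation}
Fix an integer $0\le r<\eta J/2$ and consider $g(s)=H(s,s+r)+(1+2\eta)ds$ for $0\le s\le J$. By~\eqref{eq:lip},
\[
g(0)\ge(1+6\eta)Jd,\qquad g(J)=(1+2\eta)Jd,\qquad g(s)-g(s+1)\le2d.
\]
The function $g^*(s)=\max_{s\le s'\le J}g(s')$ thus decreases by at least $4\eta Jd$ in total. It decreases from $s$ to $s+1$ only if $g^*(s)=g(s)$, and then by at most $2d$. So $g^*(s)=g(s)$ for at least $2\eta J$ values $s<J$. At least $\eta J$ of them are less than $(1-\eta)J$, and for these $(s,s+r)$ is good. In total, there are at least $\eta^2J^2/2$ good pairs.

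Put $k_0=2/\eta$. Every good pair satisfies $s\le t\le J-2k_0$. The numbers $I(s,t;s+1,t+1)+6$, $0\le s,t<J$, are nonnegative, and their sum is
\[
I(0,0;J,J)+6J^2\le2Jd+6J^2\le3Jd.
\]
The quantity $I(s,t;s+2k_0,t+2k_0)$ is at most their sum over a square of side $2k_0$, and each of them belongs to at most $4k_0^2$ such squares. By averaging, there is a good pair $(s,t)$ with
\begin{equation}\label{eq:smallI}
I(s,t;s+2k_0,t+2k_0)\le\frac{12k_0^2Jd}{\eta^2J^2/2}=\frac{96d}{\eta^4J}\le\frac{\eta d}{10}.
\end{equation}
Fix this pair and an occupied $(s,t)$-cell $\mathcal C$.

\emph{Step 3: the initial estimate.} Let $(x,y)$ and $(x',y')$ be independent and uniform in $E\cap\mathcal C$. The vectors
\[
\xi=Q^{s-J}(x-x_{[s]}),\qquad\zeta=Q^{t-J}(y'-y'_{[t]})
\]
are independent and lie in $[0,1)^d$. Put $Y=Q^{2J-s-t}$, so that $Q^{4k_0}\le Y\le q^2$. Since $x_{[s]}=x'_{[s]}$ and $y_{[t]}=y'_{[t]}$,
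\[
x^\top\Gamma y'=Y\xi^\top\Gamma\zeta+x^\top\Gamma y_{[t]}+(x'_{[s]})^\top\Gamma y'-x_{[s]}^\top\Gamma y_{[t]}.
\]
By~\eqref{eq:frozen}, there is a number $c'$ such that $Z=\xi^\top\Gamma\zeta-c'$ always satisfies $|x^\top\Gamma y'-c-YZ|\le q^{-3}/2$. As the conclusion is assumed to fail,
\begin{equation}\label{eq:gap}
|Z|>q^{-5}/2\quad\text{with probability one}.
\end{equation}
When the two chosen elements coincide, $|Z|\le4/Y$. If $(x,y')$ lies in an occupied $(s+2k_0,t+2k_0)$-cell, then $\xi$ and $\zeta$ are within $Q^{-2k_0}$, coordinatewise, of their values at an element of $E\cap\mathcal C$. In that case $|Z|\le C_1Q^{-2k_0}$ with $C_1=O(1)$. By~\eqref{eq:cross} and~\eqref{eq:smallI},
\begin{equation}\label{eq:initial}
\Prob\big(|Z|\le C_1Q^{-2k_0}\big)\ge Q^{-\eta d/10-6}.
\end{equation}

\emph{Step 4: Fourier decay.} Put $\phi(\tau)=\mathbb{E}\,\ee(\tau Z)$ and $w=J-s\ge\eta J$. For $0\le k\le w$, let $m_k$ be the largest probability of a value of $x_{[s+k]}$ multiplied by the largest probability of a value of $y'_{[t+k]}$. By~\eqref{eq:unif}, $I\ge-6$ and~\eqref{eq:good},
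\[
m_k\le Q^{H(s+k,t)+H(s,t+k)-2H(s,t)+4}\le Q^{H(s+k,t+k)-H(s,t)+10}\le Q^{10-(1+2\eta)dk}.
\]
Let $Q^k\le|\tau|\le Q^{k+1}$ with $k_0\le k<w$. Apply Lemma~\ref{lem:sieve} to $\xi$ and $\tau\Gamma\zeta$. The two events in that lemma force $|\xi-\tilde\xi|$ and $|\zeta-\tilde\zeta|$ to be $O(Q^{-k})$, and a ball of this radius meets $O(1)$ cubes of the grid with step $Q^{-k}$. Since $\eta dk\ge2d\ge d+10$, we get
\begin{equation}\label{eq:low}
|\phi(\tau)|^2\lesssim Q^{(k+1)d}m_k\le Q^{d+10-2\eta dk}\le Q^{-\eta dk}\le|\tau|^{-\eta d/2}.
\end{equation}

For higher frequencies we use the lattice structure. Both $x-x_{[s]}$ and $y'-y'_{[t]}$ lie in $\{0,\dots,Q^w-1\}^d$. The squared $\ell_2$-norm of a probability vector is at most its largest entry, so $|\phi(\tau)|\le\Lambda_w(|\tau|/Y)\,m_w^{1/2}$. As $Q^w/Y\ge Q^{-w}$, condition~\eqref{eq:generic} gives
\begin{equation}\label{eq:high}
\int_{Q^w\le|\tau|\le q^{10}}|\phi(\tau)|\,d\tau\le2Yq^{11}Q^{5-\eta dw}\le q^{14-\eta^2d}.
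\end{equation}

\emph{Step 5: the contradiction.} Put $\mu=\lfloor\eta^2d/11\rfloor$. For large $d$ we have $\mu+2\le\eta d/4$ and $10\mu+14\le\eta^2d$. Let $\Xi$ be independent of $Z$, with a fixed smooth density supported in $[-\frac14,\frac14]$. Let $\Phi$ be the density of $Z+q^{-5}\Xi$. By Fourier inversion,
\[
\|\Phi^{(\mu)}\|_\infty\lesssim\int|\tau|^\mu\,|\phi(\tau)|\,\big|\mathbb{E}\,\ee(q^{-5}\tau\Xi)\big|\,d\tau\lesssim Q^{k_0(\mu+1)}.
\]
Indeed, the range $|\tau|\le Q^{k_0}$ contributes $O(Q^{k_0(\mu+1)})$. The range $Q^{k_0}\le|\tau|\le q^{10}$ contributes $O(1)$, by~\eqref{eq:low} and~\eqref{eq:high}. For $|\tau|\ge q^{10}$ we have $q^{-5}|\tau|\ge|\tau|^{1/2}$, so the last factor is $O(|\tau|^{-\mu-2})$.

By~\eqref{eq:gap}, $\Phi$ vanishes in a neighborhood of $0$. Taylor's formula gives $\Phi(z)\lesssim Q^{k_0(\mu+1)}|z|^\mu$. Since $q^{-5}\le Q^{-2k_0}$,
\[
\Prob\big(|Z|\le C_1Q^{-2k_0}\big)\le\int_{|z|\le(C_1+1)Q^{-2k_0}}\Phi(z)\,dz\lesssim Q^{-k_0(\mu+1)}\le Q^{-2\eta d/11}.
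\]
As $2/11>1/10$, this contradicts~\eqref{eq:initial} when $d$, and then $Q$, are large enough.
\end{proof}

\end{document}
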